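# The factor 1/2 is optimal for sums of local almost submodular functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonnegative submodular function can be maximized within a factor of 1/2 using value queries, and no better. The lower bound says nothing about functions given as sums of blocks of constant size, such as Max Cut, where semidefinite programming can do better. For sums of submodular blocks, the best published hardness factor is 0.695.

We determine the threshold when the blocks may violate the property of decreasing marginal values by an arbitrarily small amount. For every $\epsilon>0$ we construct a nonnegative symmetric function on $k=k(\epsilon)$ elements such that maximizing a sum of its copies within $\frac12+\epsilon$ is NP-hard. Its worst violations, summed over all elements, are at most $\epsilon$ times its average value. It also satisfies the submodular inequality exactly for all sets $A,B$ with $|A\setminus B|\ge \epsilon k$. Double greedy achieves $\frac12-\epsilon$ on such sums.

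More generally, a symmetry gap yields the same hardness factor for sums of almost submodular blocks, under a direct sum of copies of the original constraint. For example, welfare maximization for $q$ players with $(1+\epsilon)$-submodular valuations of this form is NP-hard beyond $1-(1-1/q)^q$.

The reductions start from Unique Games, and NP-hardness relies on the recent Unique Games Theorem. We do not settle the case of exactly submodular blocks.

## 1 Introduction

We study the problem of maximizing a function $f:2^X\to\mathbb R_+$ in *succinct representation*. This means that $f$ is given as a sum of polynomially many nonnegative *blocks*, each depending on a constant number of elements. We ask whether this representation allows an algorithm to beat the bounds known for a value oracle.

Write $\Delta_e f(A)=f(A\cup\{e\})-f(A)$ for $e\notin A$. A function is submodular if these marginal values never increase as $A$ grows. We measure the failure of this property as follows.

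**Definition 1.1.** *The* defect *of $f:2^X\to\mathbb R_+$ is $\mathrm{def}(f)=\sum_{e\in X}d_e(f)$, where*
$$d_e(f)=\max_{A\subseteq B\subseteq X\setminus\{e\}}\big(\Delta_ef(B)-\Delta_ef(A)\big).$$
*We call $f$* $\epsilon$-almost submodular *if $\mathrm{def}(f)\le\epsilon\,\mathbf E[f(R)]$ for a uniformly random set $R\subseteq X$.*

Defect zero is the same as submodularity. The defect is subadditive, so a sum of $\epsilon$-almost submodular blocks is $\epsilon$-almost submodular. Each element is charged for its worst violation over all pairs of nested sets, and all elements share one budget.

For monotone functions we use the notion of Lehmann, Lehmann and Nisan [16]: $f$ is *$a$-submodular* if $\Delta_ef(B)\le a\,\Delta_ef(A)$ whenever $A\subseteq B$ and $e\notin B$. A function is *symmetric* if $f(S)=f(X\setminus S)$ for all $S$.

**Background.** Feige, Mirrokni and Vondrák [9] proved that a $(\frac12+\epsilon)$-approximation for nonnegative submodular functions needs exponentially many value queries, even for symmetric functions. The double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz [3] attains $\frac12$. Vondrák [21] extended the lower bound to a general principle: the *symmetry gap* of a fixed instance limits what value queries can achieve on related instances.

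The succinct model was also considered in [9], since it contains the standard examples, including cuts in graphs, digraphs and hypergraphs of bounded rank. The NP-hardness factors obtained there are $3/4$, and $5/6$ for symmetric functions. Austrin [2] improved them to $0.695$ and $0.739$ by a reduction from Unique Games, and asked for the exact threshold.

Dobzinski and Vondrák [7] converted symmetry gaps into computational hardness, assuming $NP\ne RP$. Their functions are evaluated by a global list-decoding procedure and are not sums of small blocks. For multiway partitioning problems, which are minimization problems, Ene, Vondrák and Wu [8] related symmetry gaps to Unique Games hardness.

Maximization with small blocks presents a specific obstacle. The instance with symmetry gap $\frac12$ is the cut function of a single edge. Sums of its copies are Max Cut instances, which admit a $0.878$-approximation [12]. Raghavendra's theorem [20] shows that semidefinite programming is optimal for each fixed family of blocks under the Unique Games Conjecture, but does not give the value of the ratio.

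Additive relaxations of decreasing marginal values were studied by Chierichetti, Dasgupta and Kumar [5]. We know of no published hardness for sums of almost submodular blocks beyond the bounds in [2].

**Our results.** We show that the oracle threshold holds in the succinct model as soon as any positive defect is allowed. All our reductions are from Unique Games [14], whose NP-hardness is proved in the recent preprint [18]. A reader who prefers not to rely on [18] should read "NP-hard" as "Unique Games-hard" throughout.

| Model | Algorithm | Hardness |
|---|---|---|
| Value oracle, submodular | $1/2$ [3] | $1/2+\epsilon$ [9] |
| Succinct, submodular blocks | $1/2$ [3] | $0.695$; symmetric $0.739$ [2] |
| Succinct, $\epsilon$-almost submodular blocks | $1/2-\epsilon$ | $1/2+\epsilon$, even symmetric |

Figure 1. *Published bounds for blocks of arbitrary constant size, and our results (last row).*

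A *copy* of a function $g$ on $k$ elements is obtained by identifying its elements with $k$ distinct elements of $X$.

**Theorem 1.2.** *For every $\epsilon>0$ there are $k$ and a nonnegative, symmetric, $\epsilon$-almost submodular function $g$ on $k$ elements with the following properties.*

1. *$g(A)+g(B)\ge g(A\cup B)+g(A\cap B)$ whenever $|A\setminus B|\ge\epsilon k$.*
2. *Given a convex combination $f$ of copies of $g$, it is NP-hard to distinguish $\max f\ge1-\epsilon$ from $\max f\le\frac12+\epsilon$.*

This is a special case of a transfer theorem for symmetry gaps (Theorem 4.2 and Corollary 4.3). Another special case concerns welfare maximization, where items are allocated to players so as to maximize the sum of their values.

**Theorem 1.3.** *Fix $q\ge2$ and $\epsilon>0$. Welfare maximization for $q$ players is NP-hard to approximate within $1-(1-1/q)^q+\epsilon$, even if all players have the same valuation, given as a sum of monotone $(1+\epsilon)$-submodular blocks of constant size that vanish on the empty set.*

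The constant $1-(1-1/q)^q$ is the value oracle threshold for submodular valuations [10, 21].

**What is not proved.** We do not show that our blocks, or their sums, are exactly submodular. The question of [2, 9] for defect zero is therefore not answered here. Theorem 1.2 does constrain the answer. Unless $P=NP$, a guarantee of $\frac12+c$ for submodular blocks of every constant size cannot extend to $\epsilon$-almost submodular blocks for any fixed $\epsilon>0$. In the other direction, if our blocks are within $o(1)$ of submodular functions in the maximum norm as $\epsilon\to0$, then substituting those functions (shifted to be nonnegative) gives hardness $\frac12+o(1)$ in the exact case. We do not know whether they are.

**Techniques.** We need a dictatorship test that evaluates the original instance on a dictator, but sees only the mean of a function with no influential coordinate. It is natural to average out the coordinates of low influence and then apply the original instance. However, the choice of these coordinates depends on the input, and this destroys decreasing marginal values.

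We therefore construct the marginal values first and the function second.

- We find an *order-preserving* operator that approximately averages out the coordinates of low influence (Section 3.1). It yields candidate marginal values that are exactly decreasing.
- These candidates need not be the marginal values of any function. We show that their sum around a closed walk is small in proportion to its length, so a small correction to each makes them consistent (Sections 3.2 and 3.3). This correction is the only source of defect.

Several ingredients are borrowed. Averaging over many scales to obtain an almost linear map was suggested by the maps of Kalton and Peck [13] and their use in [4]. The pigeonhole argument over scales is familiar from strong regularity lemmas [1], and hypercontractivity is used as in Friedgut's junta theorem [11]. The dyadic summation in Section 3.2 is a discrete form of the "sewing" argument behind Young's integral [22]. The composition with Unique Games follows [15].

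## 2 The algorithm

We first check that the algorithm of [3] tolerates a small defect. The proof is theirs, with error terms added.

**The Double Greedy Algorithm: DG.**

1. Let $A:=\emptyset$ and $B:=X$.
2. For each $e\in X$ in turn, let $a=\Delta_ef(A)$ and $b=-\Delta_ef(B\setminus\{e\})$, with positive parts $a_+,b_+$. Add $e$ to $A$ with probability $a_+/(a_++b_+)$, taken to be 1 if the denominator vanishes. Otherwise remove $e$ from $B$.
3. Return $S=A=B$.

**Theorem 2.1.** *For every $f:2^X\to\mathbb R_+$, Algorithm DG satisfies $\mathbf E[f(S)]\ge\frac12OPT-\frac34\mathrm{def}(f)$. In particular, it is a $(\frac12-\epsilon)$-approximation for $\epsilon$-almost submodular functions.*

*Proof.* Let $O$ be optimal and consider $C=(O\cup A)\cap B$, which starts as $O$ and ends as $S$. In the step for $e$, call the increase of $f(A)+f(B)$ the *gain* and the decrease of $f(C)$ the *loss*. Write $d=d_e(f)$ and condition on the earlier steps.

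If $e\notin O$, then $C$ changes only when $e$ is added, and the loss is then at most $b+d$. If $e\in O$, then $C$ changes only when $e$ is removed, and the loss is then at most $a+d$. So when $a_++b_+>0$,
$$\mathbf E[\text{loss}]\le\frac{a_+b_+}{a_++b_+}+d\le\frac12\cdot\frac{a_+^2+b_+^2}{a_++b_+}+d=\frac12\mathbf E[\text{gain}]+d .$$
When $a,b\le0$, the loss is at most $d$ and the gain is $a\ge-b-d\ge-d$. In both cases $\mathbf E[\text{loss}]\le\frac12\mathbf E[\text{gain}]+\frac32d$.

Summing over $e$ and using $f(\emptyset),f(X)\ge0$ gives $OPT-\mathbf E[f(S)]\le\mathbf E[f(S)]+\frac32\mathrm{def}(f)$. □

## 3 Almost submodular gadgets

Let $\Sigma$ be a finite set with at least two symbols, and give $\Omega=\Sigma^m$ the uniform measure. Inner products and norms on $\mathbb R^\Omega$ are expectations. We use the following operators.

- $E_j$ averages over coordinate $j$, and $D_j=\mathrm{Id}-E_j$.
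- $P_J=\prod_{j\notin J}E_j$ is the conditional expectation given the coordinates in $J\subseteq[m]$.
- $T=\prod_j(\rho\,\mathrm{Id}+(1-\rho)E_j)$ is the noise operator, for a parameter $\rho\in(0,1)$.

These operators commute. Moreover, $E_j$, $P_J$ and $T$ preserve order and contract every $L_p$ norm.

The *influence* of coordinate $j$ on $x\in[0,1]^\Omega$ is $\mathrm{Inf}_j(x)=\|D_jTx\|_2^2$. It is convex in $x$ and at most 1. If $x=\sum_Sx_S$ is the orthogonal (Efron–Stein) decomposition, then
$$\sum_j\mathrm{Inf}_j(x)=\sum_S|S|\rho^{2|S|}\|x_S\|_2^2\le\Lambda:=\frac1{1-\rho^2}.\tag{1}$$

We use the General Hypercontractivity Theorem [17, Chapter 10]. If $p>2$ and $\rho\le(p-1)^{-1/2}|\Sigma|^{1/p-1/2}$, then for all $m$ and all $x\in\mathbb R^\Omega$,
$$\|Tx\|_p\le\|x\|_2\qquad\text{and}\qquad\|Tx\|_2\le\|x\|_{p/(p-1)}.\tag{2}$$
The condition holds for $p$ close enough to 2. Fix such a $p=p(\rho,\Sigma)$ and let $c=\frac12-\frac1p>0$. By (2),
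$$\|T^2x\|_2\le s^{1/2+c}\quad\text{if $|x|\le1$ and the support of $x$ has measure at most $s$.}\tag{3}$$

Now let $h:2^Y\to[0,1]$ be submodular, with $r=|Y|$. Its *multilinear extension* $H(z)$ is the expected value of $h$ on a set containing each $i$ independently with probability $z_i$. On $[0,1]^Y$ we have
$$|\partial_iH|\le1,\qquad-2\le\partial_i\partial_{i'}H\le0.\tag{4}$$
The gadget has ground set $Z=Y\times\Omega$, of size $k=r|\Omega|$. We view $x\in[0,1]^Z$ as a tuple of functions $x_i\in[0,1]^\Omega$, $i\in Y$, and apply operators to each of them.

**Definition 3.1.** *A function $g$ on $k$ elements has* $\epsilon$-decreasing marginals *if, for all $A\subseteq B$ and $e\notin B$, the difference $\Delta_eg(B)-\Delta_eg(A)$ is at most $\epsilon/k$, and is at most $0$ when $|B\setminus A|\ge\epsilon k$.*

Such a function has defect at most $\epsilon$.

**Theorem 3.2.** *Let $h$ and $\Sigma$ be as above, let $\epsilon\in(0,1)$ be rational, and define $\rho$ by $1-\rho^2=\epsilon/(2r)$. There are $\tau>0$ and $m_0$ such that for every $m\ge m_0$ there is a rational-valued $g:2^Z\to[0,2]$, with multilinear extension $G$, satisfying the following.*

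*(a) $g$ has $\epsilon$-decreasing marginals. If $h$ is monotone, then $g$ is also monotone and $(1+\epsilon)$-submodular.*

*(b) Let $j\in[m]$, let $A_a\subseteq Y$ for $a\in\Sigma$, and let $x^*_i(\omega)=\mathbf 1[i\in A_{\omega_j}]$. Then for every $x\in[0,1]^Z$,*
$$G(x)\ge\mathbf E_{a\in\Sigma}[h(A_a)]-\sum_i\|x_i-x_i^*\|_1-\epsilon.$$

*(c) If $\mathrm{Inf}_j(x_i)\le\tau$ for all $i,j$, then $\big|G(x)-H\big((\mathbf E\,x_i)_{i\in Y}\big)\big|\le\epsilon$.*

It is essential that $\tau$ does not depend on $m$. We develop two tools before giving the proof.

### 3.1 An order-preserving regularity lemma

For $\lambda>0$, let $\mathrm{clip}(t)$ be the point of $[-\lambda,\lambda]$ nearest to $t$. Let $\omega^{j\to a}$ denote $\omega$ with coordinate $j$ replaced by $a$. Define
$$(K_jz)(\omega)=z(\omega)-\mathbf E_{a\in\Sigma}\Big[\mathrm{clip}\big(z(\omega)-z(\omega^{j\to a})\big)\Big],\qquad\Phi_\lambda=K_m\circ\dots\circ K_1.$$
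Thus $K_j$ tries to average over coordinate $j$, but moves no value by more than $\lambda$.

**Lemma 3.3.** *The map $\Phi_\lambda$ preserves order, maps $[0,1]^\Omega$ into itself, and does not increase $L_1$ distances. For every $z\in\mathbb R^\Omega$ and $J\subseteq[m]$,*
$$\|\Phi_\lambda z-P_Jz\|_1\le\lambda|J|+2^p\lambda^{1-p}\sum_{j\notin J}\|D_jz\|_p^p.$$

*Proof.* The number $s-\mathrm{clip}(s-t)$ is the median of $s-\lambda$, $t$ and $s+\lambda$, so it is nondecreasing in both $s$ and $t$. Hence $K_j$ preserves order. It fixes constants, so it maps $[0,1]^\Omega$ into itself. It preserves means, because clip is odd and the pair $(\omega,\omega^{j\to a})$ is exchangeable.

As in Crandall and Tartar [6], take expectations in
$$|K_jz-K_jz'|\le K_j\max(z,z')-K_j\min(z,z').$$
This gives $\|K_jz-K_jz'\|_1\le\|z-z'\|_1$. All three properties pass to the composition.

For the estimate, let $z^0=z$, and let $z^j=z^{j-1}$ if $j\in J$ and $z^j=E_jz^{j-1}$ otherwise. Then $z^m=P_Jz$. Since no $K_j$ increases distances,
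$$\|\Phi_\lambda z-z^m\|_1\le\sum_j\|K_jz^{j-1}-z^j\|_1.$$
A term with $j\in J$ is at most $\lambda$. For $j\notin J$, put $\delta=z^{j-1}(\omega)-z^{j-1}(\omega^{j\to a})$. Then
$$(K_jz^{j-1}-z^j)(\omega)=\mathbf E_a[\delta-\mathrm{clip}(\delta)],\qquad|\delta-\mathrm{clip}(\delta)|\le\lambda^{1-p}|\delta|^p.$$
Finally, $\delta$ is the difference of the values of $D_jz^{j-1}$ at two uniformly distributed points. Hence $\|\delta\|_p\le2\|D_jz^{j-1}\|_p\le2\|D_jz\|_p$. □

A single $\lambda$ gives no control over coordinates of intermediate influence. We handle these by averaging over many values of $\lambda$. Call $\mu\in\mathbb R_+^m$ a *profile* if $\sum_j\mu_j\le b:=3r\Lambda$.

**Lemma 3.4.** *For every $\eta>0$ there are $L$, $\lambda_1,\dots,\lambda_L>0$ and $\tau>0$, all independent of $m$, with the following property. For every profile $\mu$ there are $J_1,\dots,J_L\subseteq[m]$ such that*
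$$\frac1L\sum_{\ell=1}^L\|\Phi_{\lambda_\ell}T^2x-P_{J_\ell}T^2x\|_1\le\eta$$
*for all $x\in[0,1]^\Omega$ satisfying $\mathrm{Inf}_j(x)\le\mu_j$ for all $j$. Each $J_\ell$ contains every $j$ with $\mu_j\ge1$, and no $j$ with $\mu_j\le\tau$.*

*Proof.* Let $L=\lceil9b/\eta^2\rceil$ and $\theta_1=1$. Given $\theta_\ell$, set $\lambda_\ell=\eta\theta_\ell/(3b)$ and choose $0<\theta_{\ell+1}<\theta_\ell$ with
$$2^p\lambda_\ell^{1-p}\,b\,\theta_{\ell+1}^{p/2-1}\le\eta/3.$$
Let $\tau=\theta_{L+1}$ and $J_\ell=\{j:\mu_j\ge\theta_\ell\}$. The last assertion of the lemma is immediate. Also $|J_\ell|\le b/\theta_\ell$, and the sets $M_\ell=J_{\ell+1}\setminus J_\ell$ are disjoint.

Put $z=T^2x$. By (2), $\|D_jz\|_2\le\|D_jz\|_p\le\sqrt{\mu_j}$. Fix $\ell$, and let $z'$ be the average of $z$ over the coordinates in $M_\ell$. By the orthogonal decomposition,
$$\|z-z'\|_1\le\|z-z'\|_2\le\Big(\sum_{j\in M_\ell}\mu_j\Big)^{1/2}.$$
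We have $P_{J_\ell}z'=P_{J_\ell}z$. Moreover, $D_jz'=0$ for $j\in M_\ell$, and $\|D_jz'\|_p\le\sqrt{\mu_j}$ for all $j$. Lemma 3.3 applied to $z'$ gives
$$\|\Phi_{\lambda_\ell}z'-P_{J_\ell}z\|_1\le\lambda_\ell|J_\ell|+2^p\lambda_\ell^{1-p}\sum_{j\notin J_{\ell+1}}\mu_j^{p/2}\le\frac{2\eta}3.$$
Replacing $z'$ by $z$ on the left costs at most $\|z-z'\|_1$. By Cauchy–Schwarz, the average of this cost over $\ell$ is at most $\sqrt{b/L}\le\eta/3$. □

### 3.2 Recovering a function from approximate increments

Suppose we are given a proposed increment $I(A,B)$ for every pair of sets. The next lemma finds a function with nearly these increments, provided they are nearly consistent on triangles. Two sets are *adjacent* if they differ in one element.

**Lemma 3.5.** *Let $|Z|=k$ and $\sigma,C,c>0$. Let $I(A,B)=-I(B,A)$ be defined for $A,B\subseteq Z$. Suppose that for every $d>0$,*
$$|I(A,A')+I(A',A'')+I(A'',A)|\le\min(\sigma,\,Cd^{1+c})$$
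*whenever the three sets have pairwise Hamming distances at most $dk$. Let*
$$\kappa=4\sqrt\sigma+\frac{2C\sigma^{c/2}}{1-2^{-c}}.$$
*Then there is $M:2^Z\to\mathbb R$ such that $|M(A)-I(\emptyset,A)|\le2\kappa$ for all $A$, and*
$$|M(B)-M(A)-I(A,B)|\le\kappa/k\quad\text{for all adjacent }A,B.$$

*Proof.* We claim that every walk $A_0,\dots,A_n$ through adjacent sets satisfies
$$\Big|\sum_{t=1}^nI(A_{t-1},A_t)-I(A_0,A_n)\Big|\le\frac{\kappa n}k.\tag{5}$$
Delete the interior points of the walk in stages. At stage $s=1,2,\dots$, delete each $A_t$ with $0<t<n$ for which $t$ is an odd multiple of $2^{s-1}$.

Put $d_s=2^s/k$. Stage $s$ has at most $n/2^{s-1}=2n/(kd_s)$ deletions. A deleted point and its two current neighbors are within distance $d_sk$ of each other. So each deletion changes the sum of $I$ over consecutive points by at most $\min(\sigma,Cd_s^{1+c})$. The total change is at most
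$$\frac{2n}k\Big(\sum_{s:\,d_s>\sqrt\sigma}\frac\sigma{d_s}+\sum_{s:\,d_s\le\sqrt\sigma}Cd_s^c\Big)\le\frac{2n}k\Big(2\sqrt\sigma+\frac{C\sigma^{c/2}}{1-2^{-c}}\Big),$$
which proves (5).

Give the step from $A$ to an adjacent set $B$ the length $I(A,B)+\kappa/k$. Let $M(A)$ be the infimum of the lengths of walks from $\emptyset$ to $A$. By (5), every such walk has length at least $I(\emptyset,A)$, and a walk with $|A|$ steps has length at most $I(\emptyset,A)+2\kappa$.

For adjacent $A,B$, extending a walk by one step gives $M(B)\le M(A)+I(A,B)+\kappa/k$. Exchanging $A$ and $B$ gives the other direction. □

### 3.3 Construction of the gadget

*Proof of Theorem 3.2.* The constants $\rho,p,c,\Lambda$ are already fixed. Let $\beta=\epsilon/8$ and $C=6r^3$. For $\eta>0$, put $\alpha=2r^2\eta$ and $\sigma=3\alpha$, and let $\kappa$ be as in Lemma 3.5. Choose $\eta$ so small that
$$\kappa\le\epsilon\beta/8.$$
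Then $\sigma\le1$, and so $3\alpha=\sigma\le\kappa$. Take $L,\lambda_1,\dots,\lambda_L,\tau$ from Lemma 3.4, and choose $m_0$ with $r|\Sigma|^{-cm_0}\le\beta/2$.

**Step 1: candidate marginal values.** For $x,y\in[0,1]^Z$ and $i\in Y$, define
$$\Psi_i(x)(\omega)=\frac1L\sum_{\ell=1}^L\partial_iH\big((\Phi_{\lambda_\ell}T^2x)(\omega)\big),$$
$$I(x,y)=\int_0^1\sum_i\big\langle\Psi_i(x+t(y-x)),\,T^2(y_i-x_i)\big\rangle\,dt.$$
Clearly $I(x,y)=-I(y,x)$. We identify sets with their indicator vectors.

By (4) and Lemma 3.3, $\Psi_i$ takes values in $[-1,1]$, reverses order, and satisfies
$$\|\Psi_i(x)-\Psi_i(y)\|_1\le2\sum_{i'}\|x_{i'}-y_{i'}\|_1.\tag{6}$$
Since $T^2$ maps the indicator of a point to a nonnegative function, order reversal gives
$$I(B,B\cup\{e\})\le I(A,A\cup\{e\})\qquad\text{for }A\subseteq B,\ e\notin B.\tag{7}$$
If $h$ is monotone, both sides of (7) are nonnegative.

**Step 2: a potential for each profile.** Say that a profile $\mu$ *covers* $x\in[0,1]^Z$ if $\mathrm{Inf}_j(x_i)\le\mu_j$ for all $i,j$. The points covered by $\mu$ form a convex set containing $0$. By (1), any three points are covered by a common profile: let $\mu_j$ be the largest of the $3r$ influences of coordinate $j$.

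Given $\mu$, take the sets $J_\ell$ from Lemma 3.4 and define, on all of $[0,1]^Z$,
$$Q_\mu(x)=\frac1L\sum_{\ell=1}^L\mathbf E_\omega\Big[H\big((P_{J_\ell}T^2x)(\omega)\big)\Big].$$
Then $0\le Q_\mu\le1$ and $Q_\mu(0)=h(\emptyset)$. By (4),
$$|Q_\mu(x)-Q_\mu(y)|\le\sum_i\|T^2(x_i-y_i)\|_1.\tag{8}$$
The derivative of $Q_\mu$ at $x$ in direction $v$ is
$$\frac1L\sum_\ell\sum_i\big\langle\partial_iH(P_{J_\ell}T^2x),\,T^2v_i\big\rangle.$$
Here we dropped $P_{J_\ell}$ from the second argument, because the first depends only on the coordinates in $J_\ell$.

Suppose $\mu$ covers $x$ and $|v|\le1$. By (4) and Lemma 3.4, this derivative differs from $\sum_i\langle\Psi_i(x),T^2v_i\rangle$ by at most $2r^2\eta=\alpha$. Integrating along a segment, we obtain
$$|I(x,y)-Q_\mu(y)+Q_\mu(x)|\le\alpha\qquad\text{whenever $\mu$ covers $x$ and $y$.}\tag{9}$$

**Step 3: consistency on triangles.** Let $A,A',A''\subseteq Z$ have pairwise distances at most $dk$. Applying (9) three times with a common profile shows that the sum of $I$ around the triangle is at most $3\alpha=\sigma$ in absolute value.

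For the second bound, note that the three side vectors sum to zero. We may therefore replace $\Psi_i(u)$ by $\Psi_i(u)-\Psi_i(A)$ in the three integrals.

Every point $u$ on a side satisfies $\sum_i\|u_i-(\mathbf 1_A)_i\|_1\le rd$. By (6), the function $\Psi_i(u)-\Psi_i(A)$ has $L_1$ norm at most $2rd$. It is bounded by 2, so its $L_2$ norm is at most $2(rd)^{1/2}$. For a side vector $v$, (3) gives $\|T^2v_i\|_2\le(rd)^{1/2+c}$. By Cauchy–Schwarz, the sum around the triangle has absolute value at most
$$3r\cdot2(rd)^{1+c}\le Cd^{1+c}.$$

Thus Lemma 3.5 applies and gives a function $M$. Let $g_0$ be obtained from $h(\emptyset)+M$ by rounding each value to a rational number within $\kappa/(2k)$. Then
$$|\Delta_eg_0(A)-I(A,A\cup\{e\})|\le2\kappa/k,\tag{10}$$
and, by (9) with $x=0$,
$$|g_0(A)-Q_\mu(A)|\le3\kappa+\alpha\qquad\text{whenever $\mu$ covers $A$.}\tag{11}$$
Define
$$g(A)=g_0(A)+\beta\,\varphi(|A|/k),\qquad\varphi(t)=1+3t-t^2.$$
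By (11), $-\beta\le g_0\le1+\beta$. Since $1\le\varphi\le3$ on $[0,1]$, we get $0\le g\le2$.

**Step 4: property (a).** By (7) and (10), for $A\subseteq B$ and $e\notin B$,
$$\Delta_eg(B)-\Delta_eg(A)\le\frac{4\kappa}k-\frac{2\beta|B\setminus A|}{k^2}\le\frac{\epsilon\beta}{2k}-\frac{2\beta|B\setminus A|}{k^2}.$$
So $g$ has $\epsilon$-decreasing marginals.

The marginal values of $\varphi(|A|/k)$ are at least $1/k$. If $h$ is monotone, it follows that $\Delta_eg(A)\ge(\beta-2\kappa)/k\ge\beta/(2k)$. The displayed difference is then at most $\epsilon\,\Delta_eg(A)$.

**Step 5: properties (b) and (c).** We first show that
$$|G(x)-Q_\mu(x)|\le\epsilon/2\qquad\text{whenever $\mu$ covers $x$.}\tag{12}$$
Let $R$ contain each $e\in Z$ independently with probability $x_e$, and let $\xi=\mathbf 1_R-x$. For each outcome of $R$, choose a profile $\mu'$ covering both $x$ and $R$. By (9), both $Q_\mu(x)$ and $Q_{\mu'}(x)$ are within $\alpha$ of $h(\emptyset)+I(0,x)$. Together with (8) and (11) for $\mu'$, this gives
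$$|g_0(R)-Q_\mu(x)|\le3\kappa+3\alpha+\sum_i\|T^2\xi_i\|_1.$$
The entries of $\xi$ are independent, with mean zero and variance at most 1. By (3),
$$\mathbf E\|T^2\xi_i\|_2^2\le\sum_{\omega\in\Omega}\|T^2\mathbf 1_{\{\omega\}}\|_2^2\le|\Omega|^{-2c}.$$
Therefore $|\mathbf E[g_0(R)]-Q_\mu(x)|\le4\kappa+r|\Omega|^{-c}\le\beta$. Since $|g-g_0|\le3\beta$ and $4\beta=\epsilon/2$, (12) follows.

For (c), take $\mu_j=\max_i\mathrm{Inf}_j(x_i)\le\tau$. Every $J_\ell$ is empty, so $Q_\mu(x)=H((\mathbf E\,x_i)_i)$, and (12) applies.

For (b), define $\mu$ by the same maximum, and then raise its entry at the given coordinate $j$ to 1. This is a profile, since $r\Lambda+1\le b$, and every $J_\ell$ contains $j$. As $x^*$ depends only on coordinate $j$, we have $P_{J_\ell}T^2x^*=T^2x^*$ and $|T^2x_i^*-x_i^*|\le1-\rho^2$. Hence
$$Q_\mu(x^*)\ge\mathbf E_a[h(A_a)]-r(1-\rho^2)=\mathbf E_a[h(A_a)]-\epsilon/2.$$
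Now (8) and (12) give (b). □

## 4 Inapproximability results

A *unique game* consists of a bipartite graph $(U,V,\mathcal E)$ and a permutation $\pi_{uv}$ of $[m]$ for each edge. A labeling $\mathrm{lab}:U\cup V\to[m]$ satisfies the edge $uv$ if $\mathrm{lab}(v)=\pi_{uv}(\mathrm{lab}(u))$. The *value* of the game is the largest fraction of edges satisfied by a labeling. We use the following statement, conjectured by Khot [14].

**Theorem 4.1 (Unique Games Theorem [18]).** *For every $\delta\in(0,\frac12)$ there are $m$ and a deterministic polynomial-time reduction from 3SAT to unique games with $m$ labels. It maps satisfiable formulas to games of value at least $1-\delta$, and unsatisfiable formulas to games of value at most $\delta$.*

Necessarily $m\ge1/\delta$, since a random labeling satisfies a $1/m$ fraction of the edges in expectation.

### 4.1 From symmetry to hardness

Let $\Gamma$ be a nontrivial group of permutations of $Y$. The *symmetrization* of $B\subseteq Y$ is the vector $\mathrm{sym}(B)=\mathbf E_{\gamma\in\Gamma}[\mathbf 1_{\gamma B}]$.

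Our instances have ground set $X=W\times Y$, a disjoint union of copies of $Y$. For $S\subseteq X$, let $S_w=\{i:(w,i)\in S\}$. For a probability distribution $\nu$ on $W$, let
$$z_\nu(S)=\mathbf E_{w\sim\nu}[\mathrm{sym}(S_w)].$$

**Theorem 4.2.** *Let $h:2^Y\to[0,1]$ be submodular and invariant under $\Gamma$, and let $\epsilon>0$. There is a nonnegative function $g$ on a constant number of elements such that:*

- *$g$ has $\epsilon$-decreasing marginals, and it is monotone and $(1+\epsilon)$-submodular if $h$ is monotone;*
- *its multilinear extension satisfies $|G(t\mathbf 1)-H(t\mathbf 1)|\le\epsilon$ for all $t\in[0,1]$.*

*Moreover, a deterministic polynomial-time reduction maps each 3SAT formula to a set $W$ and a convex combination $f$ of copies of $g$ on $W\times Y$, with the following properties.*

*(Completeness) If the formula is satisfiable, there are $\gamma_w\in\Gamma$, $w\in W$, such that for every $A\subseteq Y$ the set $S^A=\{(w,i):i\in\gamma_wA\}$ satisfies $f(S^A)\ge h(A)-\epsilon$.*

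*(Soundness) If the formula is unsatisfiable, there is a random distribution $\nu$ on $W$ such that $f(S)\le\mathbf E_\nu[H(z_\nu(S))]+\epsilon$ for every $S\subseteq W\times Y$.*

*Proof.* We may assume that $\epsilon<1$ is rational. Apply Theorem 3.2 with $\Sigma=\Gamma$ and error $\epsilon/4$, obtaining $\Lambda$, $\tau$ and $m_0$. Choose $\delta>0$ with
$$\delta\le1/m_0,\qquad r\delta\le\epsilon/2,\qquad8r\Lambda\delta/\tau^2\le\epsilon/2.$$
Let $m\ge m_0$ be given by Theorem 4.1, and let $g$ be the gadget for this $m$, on $k$ elements. The two listed properties of $g$ follow from Theorem 3.2(a) and (c).

**The instance.** Given a game, let $n=\lceil8k^2/\epsilon\rceil$ and $W=V\times\Gamma^m\times[n]$. For $\omega\in\Gamma^m$, write $\gamma\omega=(\gamma\omega_1,\dots,\gamma\omega_m)$. For an edge $uv$, define $\omega^{uv}$ by $(\omega^{uv})_{\pi_{uv}(j)}=\omega_j$.

Choose a random copy of $g$ as follows.

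1. Pick $u\in U$ with probability proportional to its degree.
2. Independently for each $e=(i,\omega)\in Z$, pick a uniform neighbor $v$ of $u$, a uniform $\gamma\in\Gamma$ and a uniform $t_e\in[n]$. Identify $e$ with the element $\big((v,\gamma\omega^{uv},t_e),\gamma(i)\big)$.
3. Condition on the numbers $t_e$ being distinct, so that the $k$ chosen elements are distinct.

Let $f$ be the expectation of this copy. It has at most $|U|(|V||\Gamma|n)^k$ terms, and their rational weights can be computed in polynomial time.

For $S\subseteq W\times Y$, define $y^v,x^u\in[0,1]^Z$ by
$$y_i^v(\omega)=\Pr_{\gamma,t}\big[((v,\gamma\omega,t),\gamma(i))\in S\big],\qquad x_i^u(\omega)=\mathbf E_{v\sim u}\big[y_i^v(\omega^{uv})\big].$$
Without the conditioning in Step 3, and given $u$, the elements $e\in Z$ land in $S$ independently with probabilities $x_e^u$. The conditioning removes an event of probability at most $k^2/n$, and $0\le g\le2$. Hence
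$$\big|f(S)-\mathbf E_u[G(x^u)]\big|\le\epsilon/4.\tag{13}$$

**Completeness.** Take a labeling that satisfies at least a $1-\delta$ fraction of the edges. For $w=(v,\omega,t)$ set $\gamma_w=\omega_{\mathrm{lab}(v)}$. For $S=S^A$, the random $\gamma$ in the definition of $y^v$ cancels, and
$$y_i^v(\omega)=\mathbf 1[i\in\omega_{\mathrm{lab}(v)}A].$$
If $uv$ is satisfied, then $y_i^v(\omega^{uv})$ equals $x_i^{*u}(\omega):=\mathbf 1[i\in\omega_{\mathrm{lab}(u)}A]$. Therefore $\mathbf E_u\sum_i\|x_i^u-x_i^{*u}\|_1\le r\delta$. Since $h(\gamma A)=h(A)$ for all $\gamma$, Theorem 3.2(b) and (13) give
$$f(S^A)\ge h(A)-r\delta-\epsilon/2\ge h(A)-\epsilon.$$

**Soundness.** Suppose the game has value at most $\delta$, and fix $S$. Call $u$ *bad* if $\mathrm{Inf}_j(x_i^u)>\tau$ for some $i,j$. For a bad $u$, fix such a pair and label $u$ by $j$. By convexity,
$$\tau<\mathrm{Inf}_j(x_i^u)\le\mathbf E_{v\sim u}\big[\mathrm{Inf}_{\pi_{uv}(j)}(y_i^v)\big].$$
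So for at least a $\tau/2$ fraction of the neighbors $v$, the label $\pi_{uv}(j)$ belongs to the list
$$\big\{j':\mathrm{Inf}_{j'}(y^v_{i'})\ge\tau/2\text{ for some }i'\big\}.$$
By (1), this list has at most $2r\Lambda/\tau$ entries. Label each $v$ by a random entry of its list, and choose all remaining labels arbitrarily. In expectation this satisfies at least a $\Pr[u\text{ is bad}]\cdot\tau^2/(4r\Lambda)$ fraction of the edges. Hence
$$\Pr[u\text{ is bad}]\le4r\Lambda\delta/\tau^2\le\epsilon/4.$$

Let $\nu_u$ be the distribution of $(v,\omega,t)$, where $v$ is a uniform neighbor of $u$ and $\omega,t$ are uniform. It does not depend on $S$. For fixed $v$ and $\gamma$, the map $\omega\mapsto\gamma\omega^{uv}$ is a bijection of $\Gamma^m$. Therefore $(\mathbf E\,x_i^u)_i=z_{\nu_u}(S)$.

Use Theorem 3.2(c) when $u$ is not bad, and $G\le2$ when it is. With (13), we obtain
$$f(S)\le\mathbf E_u\big[H(z_{\nu_u}(S))\big]+\frac\epsilon4+2\cdot\frac\epsilon4+\frac\epsilon4.\qquad\square$$

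### 4.2 Applications

We begin with the unconstrained problem.

*Proof of Theorem 1.2.* Assume $\epsilon<1$. Let $h$ be the cut function of one edge on $Y=\{1,2\}$, and let $\Gamma$ exchange its ends. Every $z_\nu(S)$ has the form $(t,t)$, and $H(t,t)=2t(1-t)\le\frac12$.

Apply Theorem 4.2 with error $\epsilon/4$, and replace the gadget by its symmetric version
$$\tilde g(A)=\tfrac12\big(g(A)+g(Z\setminus A)\big).$$
The instance becomes $\tilde f(S)=\frac12(f(S)+f(X\setminus S))$. In the satisfiable case, $S^{\{1\}}$ and $S^{\{2\}}$ are complementary, so $\max\tilde f\ge1-\epsilon/4$. In the unsatisfiable case, $\max\tilde f\le\frac12+\epsilon/4$.

The marginal value of $e$ at $A$ for the function $A\mapsto g(Z\setminus A)$ is $-\Delta_eg(Z\setminus(A\cup\{e\}))$. Complementation reverses inclusions, so $\tilde g$ also has $(\epsilon/4)$-decreasing marginals. Its defect is thus at most $\epsilon/4$, while its average value is $G(\frac12\mathbf 1)\ge\frac12-\frac\epsilon4\ge\frac14$. So $\tilde g$ is $\epsilon$-almost submodular.

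Finally, suppose $|A\setminus B|\ge\epsilon k$. Add the elements of $B\setminus A$ one at a time to both $A$ and $A\cap B$. At each step the two sets differ exactly in $A\setminus B$, so the larger set gains no more than the smaller. Summing gives
$$\tilde g(A\cup B)-\tilde g(A)\le\tilde g(B)-\tilde g(A\cap B).\qquad\square$$

*Proof of Theorem 1.3.* Let $Y=\mathbb Z_q$, let $\Gamma$ be the group of cyclic shifts, and let $h(A)=\min(|A|,1)$. Apply Theorem 4.2 with a small error $\epsilon'\le\epsilon$. Give every player the valuation $f-f(\emptyset)$. Its blocks are multiples of copies of $g-g(\emptyset)$, which are monotone, $(1+\epsilon')$-submodular and zero on the empty set. Note that $0\le f(\emptyset)=G(0)\le\epsilon'$.

In the satisfiable case, the sets $S^{\{i\}}$, $i\in\mathbb Z_q$, partition the items. Their total value is at least $q(1-2\epsilon')$.

In the unsatisfiable case, let $S^1,\dots,S^q$ be disjoint. For every $\nu$ we have $z_\nu(S^a)=t_a\mathbf 1$ with $\sum_at_a\le1$. The function $H(t\mathbf 1)=1-(1-t)^q$ is concave and increasing. So the total value is at most $q\big(1-(1-1/q)^q+\epsilon'\big)$. Taking $\epsilon'$ small enough proves the theorem. □

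The same argument applies to any invariant constraint. Let $\mathcal F\subseteq2^Y$ be a nonempty family invariant under $\Gamma$. Following [21], put
$$OPT=\max_{A\in\mathcal F}h(A),\qquad\overline{OPT}=\max\big\{H(z):z\in\mathrm{conv}(\mathcal F),\ z\text{ invariant under }\Gamma\big\}.$$
The ratio $\overline{OPT}/OPT$ is the symmetry gap. Call $S\subseteq W\times Y$ *feasible* if $S_w\in\mathcal F$ for every $w$. If $\mathcal F$ is a matroid, or the family of its bases, this is the corresponding constraint for a direct sum of matroids.

**Corollary 4.3.** *Let $h:2^Y\to[0,1]$ be submodular, and let $h$ and $\mathcal F$ be invariant under a nontrivial group $\Gamma$. For every $\epsilon>0$ there is a nonnegative function $g$ of constant size with $\epsilon$-decreasing marginals such that, given a convex combination $f$ of its copies on $W\times Y$, it is NP-hard to distinguish between the following cases:*

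- *some feasible set has value at least $OPT-\epsilon$;*
- *every feasible set has value at most $\overline{OPT}+\epsilon$.*

*If $h$ is monotone, $g$ can be taken monotone and $(1+\epsilon)$-submodular.*

*Proof.* Apply Theorem 4.2. If $A\in\mathcal F$ is optimal, then $S^A$ is feasible, because $\mathcal F$ is invariant. If $S$ is feasible, then every $z_\nu(S)$ is an invariant point of $\mathrm{conv}(\mathcal F)$, so $H(z_\nu(S))\le\overline{OPT}$. □

For example, the instance of Oveis Gharan and Vondrák [19] gives hardness $0.478$ under a matroid constraint for sums of blocks of this kind.

## References

[1] N. Alon, E. Fischer, M. Krivelevich and M. Szegedy. Efficient testing of large graphs, *Combinatorica* 20 (2000).

[2] P. Austrin. Improved inapproximability for submodular maximization, *Proc. of APPROX* (2010); arXiv:1004.3777.

[3] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization, *SIAM J. Comput.* 44 (2015).

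[4] F. Cabello Sánchez, J. M. F. Castillo, N. J. Kalton and D. T. Yost. Twisted sums with C(K) spaces, *Trans. Amer. Math. Soc.* 355 (2003).

[5] F. Chierichetti, A. Dasgupta and R. Kumar. On additive approximate submodularity, arXiv:2010.02912 (2020).

[6] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings, *Proc. Amer. Math. Soc.* 78 (1980).

[7] S. Dobzinski and J. Vondrák. From query complexity to computational complexity, *Proc. of 44th STOC* (2012).

[8] A. Ene, J. Vondrák and Y. Wu. Local distribution and the symmetry gap: approximability of multiway partitioning problems, *Proc. of 24th SODA* (2013); arXiv:1503.03905.

[9] U. Feige, V. S. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions, *Proc. of 48th FOCS* (2007), 461–471.

[10] M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization, *Proc. of 52nd FOCS* (2011).

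[11] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates, *Combinatorica* 18 (1998).

[12] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *Journal of the ACM* 42 (1995), 1115–1145.

[13] N. J. Kalton and N. T. Peck. Twisted sums of sequence spaces and the three space problem, *Trans. Amer. Math. Soc.* 255 (1979).

[14] S. Khot. On the power of unique 2-prover 1-round games, *Proc. of 34th STOC* (2002), 767–775.

[15] S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37 (2007), 319–357.

[16] B. Lehmann, D. Lehmann and N. Nisan. Combinatorial auctions with decreasing marginal utilities, *Games and Economic Behavior* 55 (2006).

[17] R. O'Donnell. *Analysis of Boolean Functions*, Cambridge University Press (2014).

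[18] OpenAI. The Unique Games Theorem, preprint (September 2026), github.com/openai/math.

[19] S. Oveis Gharan and J. Vondrák. Submodular maximization by simulated annealing, *Proc. of 22nd SODA* (2011); arXiv:1007.1632.

[20] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *Proc. of 40th STOC* (2008).

[21] J. Vondrák. Symmetry and approximability of submodular maximization problems, *SIAM J. Comput.* 42 (2013); arXiv:1110.4860.

[22] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration, *Acta Math.* 67 (1936).
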